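# Near-Optimal Private Algorithms for Every Policy Graph and Database Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Blowfish privacy uses a policy graph to specify which changes to a record must be hidden. Haney, Machanavajjhala and Ding asked how to design algorithms with optimal error under such policies. We solve this problem for linear queries, up to a polylogarithmic factor. For every connected policy graph on $k$ values, every workload, every database size $n$ and every $\epsilon\le1$, we give a polynomial time mechanism whose mean squared error is within $O(\log^6(kn))$ of the best possible. The mechanism is data dependent. On each database, with high probability, it is within the same factor of the best mechanism that is told in advance roughly where the records are.

We show that no single transformed workload of the known form determines the optimal error, even on a line. The error is determined instead by a family of differentially private problems, one for each distance scale. We also find the exact price of a black-box reduction to differential privacy that keeps the database small: the privacy parameter grows from $\epsilon$ to $\Theta(\min\{\epsilon\log k,\sqrt{\epsilon\log k}\})$.

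## 1 Introduction

Differential privacy [8] hides every change to a single record. Many applications need less. A location service may have to hide a person's street but not their city. The Blowfish framework [12] expresses such requirements through a *policy graph* $G$ on the possible values of a record. Moving one record along an edge may change the probability of any outcome by a factor of at most $e^\epsilon$. With lengths on the edges, this is metric privacy [7], of which geo-indistinguishability [1] is the best known case.

A weaker requirement is useful only if we can turn it into accuracy. Haney, Machanavajjhala and Ding [10] posed the problem of doing so optimally. They replace a workload $\mathbf W$ by a workload $\mathbf W_G$ on the edges of $G$, and answer the latter under standard differential privacy. They prove this *transformational equivalence* for matrix mechanisms and for trees. For other graphs and data dependent mechanisms they pass to a spanning tree, which on a cycle of length $k$ multiplies $\epsilon$ by $k-1$. They report knowing no data dependent algorithm for the two dimensional grid.

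The restriction matters. When there are many queries relative to the number of records, data independent noise is polynomially far from optimal, even under standard differential privacy [17]. Under a policy there is a further opportunity: the rough position of the data may be revealed, so the error should depend only on the part of the graph that the data occupy. This paper gives one mechanism that exploits both the size and the position of the database.

**Overview of Our Results.** Let $L=\ln(2kn)$. Our main result (Theorem 5.1) is a polynomial time mechanism with pure $(\epsilon,G)$-Blowfish privacy whose error is $O(L^6)$ times the optimum for the given graph, workload and size. The factor does not depend on $\epsilon$ or on the number of queries. The guarantee also holds locally. On input $\mathbf x$, the mechanism competes with every private mechanism that has to be accurate only on the databases obtained from $\mathbf x$ by moving each record a distance $O(L/\epsilon)$. Isolated records need an adjustment, given in Definition 3.3.

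The analysis gives a *multiscale* transformational equivalence (Theorem 4.1). A policy hides the movement of $t$ records over distance $1/(\epsilon t)$ for every $t$ at once. Each $t$ defines a standard problem with $n$ records and privacy parameter $1/t$. Up to powers of $L$, the Blowfish problem is exactly as hard as the hardest of these. The workload $\mathbf W_G$ is the case $t=1/\epsilon$, and an intermediate scale can be polynomially harder than both extremes.

Finally we treat arbitrary mechanisms and tasks. Random tree embeddings preserve distances only in expectation, and [10] explains why this does not give privacy. We construct random flows that do give pure privacy and are only a constant factor longer than shortest paths. With them, any $\epsilon$-differentially private algorithm can be run under any policy with parameter $O(\min\{\epsilon\ln k,\sqrt{\epsilon\ln k}\})$. This is optimal even if the flows may be $k^{0.99}$ times longer (Theorem 4.3).

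**Organization.** Section 2 fixes notation, and Section 3 defines the privacy notion and our two benchmarks. Section 4 states the equivalence theorems and constructs the smoothing operators behind them. Section 5 gives the mechanism and the matching lower bound. The appendices prove Theorem 4.3.

**Related Work.** Hardt and Talwar [11] and Bhaskara et al. [3] give near-optimal differentially private mechanisms for databases of unbounded size. Their noise depends only on the sensitivity polytope, so it can be used under any policy, but it does not exploit $n$. Nikolov, Talwar and Zhang [17] and Nikolov [16] obtain polylogarithmic approximations for every $n$ under standard differential privacy, that is, for the star policy. Our Lemma 5.4 adapts their combination of subspace decomposition and projection. Błasiok et al. [4] use a multiscale decomposition in the space of answers, whereas our scales are distances in the policy graph.

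For metric privacy, Kamalaruban et al. [14] and Imola et al. [13] answer linear queries with noise calibrated to the metric. Bordenabe et al. [5] optimize the release of a single location by linear programming. We know of no earlier guarantee relative to the optimum for general policies and a given database size. Our local benchmark is in the spirit of the local minimax risk of Asi and Duchi [2].

Two further tools are borrowed. The ball growing argument in Lemma 4.4 comes from work on tree embeddings [6, 9]. Obtaining pure privacy by adding sparse Laplace noise is due to Zou [19], and Lemma 5.3 is the Gaussian case of that principle.

## 2 Preliminaries

**Databases and Query Workloads.** Let $V$ be a domain of $k\ge3$ values. A database is a tuple $\mathbf x=(v_1,\dots,v_n)\in V^n$, where $n$ is public. A workload of $q$ linear queries is a matrix $\mathbf W$ with a column $w_v\in\mathbb R^q$ for each $v\in V$. Its answer is $\mathbf{Wx}=\sum_i w_{v_i}$. The domain may contain a value $\bot$, with $w_\bot=0$, that marks an absent record. Then $n$ is an upper bound on the size.

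Throughout, $L=\ln(2kn)$, $0<\epsilon\le1$, and $\|\cdot\|$ is the Euclidean norm. Implied constants are absolute unless subscripted. Running times assume exact real arithmetic and exact samples from standard distributions.

**Measuring Errors.** The error of a mechanism $\mathcal M$ on $\mathbf x$ is $\mathbb E\|\mathcal M(\mathbf x)-\mathbf{Wx}\|^2$. We bound it using a form of Gram–Schmidt with pivoting.

**Definition 2.1 (Greedy selection).** Let $B_1,\dots,B_p\subset\mathbb R^q$ be finite sets and let $J\le p$. For $s=1,\dots,J$, choose an index $g_s$ not used before and a vector $b_s\in B_{g_s}$ to maximize
$$\delta_s=\operatorname{dist}\big(b_s,\operatorname{span}(b_1,\dots,b_{s-1})\big).$$
Ties are broken by a fixed order on vectors. The *greedy value* is $D=(\sum_s\delta_s^2)^{1/2}$. If all the sets equal $B$, we write it as $D_J(B)$.

The candidates shrink and the span grows with $s$, so $\delta_1\ge\delta_2\ge\cdots$.

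## 3 Blowfish Privacy

A policy graph is a connected graph $G=(V,E)$ with edge lengths in $(0,1]$. The setting of [10] is that of unit lengths. Let $d$ be the shortest path metric, $\mathrm{Ball}(v,\rho)$ the closed ball, and $\ell_{\min}$ the least edge length.

**Definition 3.1 (Blowfish privacy).** $\mathcal M$ is $(\epsilon,G)$-Blowfish private if replacing one record $u$ by $v$ changes the probability of every event by a factor of at most $e^{\epsilon d(u,v)}$.

Standard $\epsilon$-differential privacy is the case of a star with unit lengths centered at $\bot$. Permuting the records at random makes a mechanism depend only on the histogram, and preserves all guarantees below.

**Definition 3.2 (Optimal error).** For $\mathcal X\subseteq V^n$, $\mathrm{OPT}(\mathcal X)$ is the infimum, over $(\epsilon,G)$-Blowfish private mechanisms, of the largest error on $\mathcal X$. We write $\mathrm{OPT}_G(\mathbf W,n,\epsilon)$ for $\mathrm{OPT}(V^n)$, and $\mathrm{OPT}_{\rm DP}(\mathbf W,n,\epsilon)$ for the same quantity under standard differential privacy.

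The local benchmark uses two parameters,
$$R=12L/\epsilon,\qquad \tau=\min\{n,\lfloor 1/(\epsilon\ell_{\min})\rfloor\}.$$

**Definition 3.3 (Vicinity).** A record of $\mathbf x$ is *isolated* if fewer than $\tau$ records, itself included, lie within distance $R$ of it. Form $\mathbf x^+$ by replacing each isolated record with $\tau$ copies. The *vicinity* $\mathcal N(\mathbf x)$ consists of the databases obtained by choosing $n$ records of $\mathbf x^+$, in any order, and moving each a distance at most $16R$.

If no record is isolated, $\mathcal N(\mathbf x)$ just moves each record of $\mathbf x$ by at most $16R$. With unit lengths this is the case whenever each person has $1/\epsilon$ people within distance $R$, and it is always the case for $\epsilon>1/2$. The mechanism attaining $\mathrm{OPT}(\mathcal N(\mathbf x))$ may be designed with full knowledge of $\mathbf x$.

**Example 3.1.** A radius of order $(\ln k)/\epsilon$ is necessary. Take $n=1$, and join $m\ge1/\epsilon$ paths of length about $(\ln m)/(4\epsilon)$ at a common end. Let the workload report which path holds the record. Near a tip the answer is constant, so the benchmark with a smaller radius is zero. But by privacy, some tip is reported correctly with probability $O(m^{-1/2})$.

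## 4 Multiscale Transformational Equivalence

### 4.1 Equivalence for Linear Workloads

Let $\mathbf W_r$ be the workload whose set of columns is $\{w_u-w_v: d(u,v)\le r\}$. With unit lengths, $\mathbf W_1$ is the workload $\mathbf W_G$ of [10], up to signs, repeated columns and a zero column. Define the scales
$$t_l=2^l,\qquad r_l=\frac1{\epsilon t_l},\qquad 0\le l\le\Lambda=\lfloor\log_2\tau\rfloor .$$

**Theorem 4.1.** Let $\Psi=\max_l\, t_l\,D_{\lfloor n/t_l\rfloor}(\mathbf W_{r_l})$. For every $G$, $\mathbf W$, $n$ and $\epsilon$,
$$\tfrac1{16}\Psi^2\le \mathrm{OPT}_G(\mathbf W,n,\epsilon)\le O(L^6)\,\Psi^2,$$
$$\tfrac1{16}\Psi^2\le \max_l\ \mathrm{OPT}_{\rm DP}(\mathbf W_{r_l},n,1/t_l)\le O(L^{5/2})\,\Psi^2 .$$

Thus the optimal error can be estimated by running Gram–Schmidt once per scale. We prove the theorem in Section 5.4. The next example shows why several scales are needed.

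**Example 4.1.** Let $r\le\theta\le n$ be powers of two, and let $\epsilon=1/\theta$. Let $G$ be a line with $n\theta(\theta+1)$ unit edges. Along each edge, $w_v$ either stays constant or increases by one of the standard basis vectors of $\mathbb R^n$. Each basis vector is used on $\theta$ edges, arranged in runs of $r$ consecutive edges. Any two runs are separated by at least $\theta$ constant edges.

Up to the order of its columns, $\mathbf W_G$ does not depend on $r$. However, a path of length $\theta/t$ meets at most one run, so
$$\Psi^2=\max_t\ nt\min(r,\theta/t)^2=nr\theta .$$
For $n=\theta$, this varies by a factor of about $k^{1/3}$ as $r$ varies. So no function of $\mathbf W_G$, viewed as a differential privacy workload, and of $G$, $n$ and $\epsilon$ approximates the optimal error. For $r=\sqrt\theta$, the extreme scales $t=1$ and $t=\theta$ both give $n\theta$, while $\Psi^2=n\theta^{3/2}$.

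**Corollary 4.2.** Suppose every query changes by at most $d(u,v)$ when a record moves from $u$ to $v$. Then the workload can be answered with average error $O(L^6\min(n,q)/\epsilon^2)$ per query, whatever the diameter of $G$.

*Proof.* Columns of $\mathbf W_{r_l}$ have norm at most $\sqrt q/(\epsilon t_l)$, and at most $\min(n,q)$ of the $\delta_s$ are nonzero. Hence $\Psi^2\le q\min(n,q)/\epsilon^2$. ∎

### 4.2 Equivalence for General Mechanisms

We now ask for a single transformed database on which any differentially private algorithm can be run. In this subsection edges have unit length. If the domain has no $\bot$, we name an arbitrary vertex $\bot$, as in [10].

Let $\mathbf P_G$ be the signed vertex-edge incidence matrix without the row of $\bot$. A *transformation* is a randomized map $T$ from databases to $\mathbb Z^E$ such that $\mathbf P_GT(\mathbf x)$ always equals the histogram of $\mathbf x$ on $V\setminus\{\bot\}$. In other words, $T(\mathbf x)$ is a flow from $\bot$ to the records. Then $\mathbf{Wx}=nw_\bot+\mathbf W_GT(\mathbf x)$ for every workload. Differential privacy on flows refers to $\ell_1$ distance.

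The *stretch* of $T$ is the least $s$ such that $\mathbb E\|T(\mathbf x)\|_1\le s\sum_i d(\bot,v_i)$ for all $\mathbf x$. It matters because data dependent algorithms lose accuracy as their input grows. The *loss* of $T$ is the least $\epsilon'$ such that $\mathcal A\circ T$ is $(\epsilon',G)$-Blowfish private for every $\epsilon$-differentially private $\mathcal A$. On a tree, the transformation of [10] has stretch $1$ and loss $\epsilon$.

**Theorem 4.3.** Let $\lambda=\min\{\epsilon\ln k,\sqrt{\epsilon\ln k}\}$.

1. Every policy graph on $k$ vertices has a transformation with stretch $O(1)$ and loss $O(\lambda)$.
2. Fix $\gamma\in(0,1)$. For all large $k$ and all $\epsilon\le1$, there is a policy graph on at most $k$ vertices on which every transformation of stretch at most $k^{1-\gamma}$ has loss $\Omega_\gamma(\lambda)$.

The two parts are proved in Appendices A and B.

### 4.3 Construction of the Smoothing Operators

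Let $U(v,\rho)$ be the uniform distribution on $\mathrm{Ball}(v,\rho)$.

**Lemma 4.4.** For all $u,v\in V$,
$$\int_0^\infty\|U(u,\rho)-U(v,\rho)\|_1\,d\rho\le(2+4\ln k)\,d(u,v).$$

*Proof.* Put $\theta=d(u,v)$ and $h(\rho)=\ln|\mathrm{Ball}(u,\rho)|$. Radii below $\theta$ contribute at most $2\theta$. For $\rho\ge\theta$, both balls contain $\mathrm{Ball}(u,\rho-\theta)$ and lie in $\mathrm{Ball}(u,\rho+\theta)$. So the integrand is at most
$$2\big(1-e^{h(\rho-\theta)-h(\rho+\theta)}\big)\le2\big(h(\rho+\theta)-h(\rho-\theta)\big).$$
Since $0\le h\le\ln k$, the integral of the right side telescopes to at most $4\theta\ln k$. ∎

For $0\le l\le\Lambda$, let $\pi_l(v)$ be the average of $U(v,\rho)$ over $\rho\in[r_l/4,r_l/2]$. It is supported within distance $r_l/2$ of $v$. Let $\pi_{\Lambda+1}(v)$ be the point mass at $v$. The intervals of radii have disjoint interiors and $1/t_l=\epsilon r_l$. Hence Lemma 4.4 gives
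$$\sum_{l=0}^{\Lambda}\frac{\|\pi_l(u)-\pi_l(v)\|_1}{t_l}\le4\epsilon(2+4\ln k)\,d(u,v)\le24L\,\epsilon\,d(u,v).\tag{1}$$

## 5 Blowfish Private Mechanisms

**Theorem 5.1.** For every $G$, $\mathbf W$, $n$ and $\epsilon$ there is an $(\epsilon,G)$-Blowfish private mechanism $\mathcal M$, running in time polynomial in $k$, $q$ and $n$, with the following properties.

1. Its error on every database is $O(L^6)\cdot\mathrm{OPT}_G(\mathbf W,n,\epsilon)$.
2. For every $\mathbf x$ there is an event $\mathcal E$ of probability at least $1-(kn)^{-2}$ such that
$$\mathbb E\big[\|\mathcal M(\mathbf x)-\mathbf{Wx}\|^2\,\big|\,\mathcal E\big]\le O(L^6)\cdot\mathrm{OPT}(\mathcal N(\mathbf x)).$$

The mechanism first releases a rough position for each record. It splits what remains of the answer into one part per scale, and estimates each part with a differentially private subroutine. The greedy selection that shapes the noise of this subroutine also produces hard databases near $\mathbf x$.

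### 5.1 A Lower Bound

The following is an application of Assouad's method [18].

**Lemma 5.2.** Let $tJ\le n$. For $s\le J$, let $u_s,u_s'\in V$ satisfy $\epsilon t\,d(u_s,u'_s)\le1$. Put $b_s=w_{u_s}-w_{u'_s}$, let $\delta_s$ be its distance from $\operatorname{span}(b_1,\dots,b_{s-1})$, and let $D^2=\sum_s\delta_s^2$. Let $\mathcal X$ consist of the databases that hold, for each $s$, either $t$ copies of $u_s$ or $t$ copies of $u'_s$, together with $n-tJ$ fixed records. Then $\mathrm{OPT}(\mathcal X)\ge t^2D^2/16$.

*Proof.* For each $s$ with $\delta_s>0$, let $e_s$ be the Gram–Schmidt unit vector of $b_s$. These vectors are orthonormal, and $\langle e_s,b_s\rangle=\delta_s$. Say that a mechanism $\mathcal M$ *misses* $s$ on $\mathbf x$ if $|\langle e_s,\mathcal M(\mathbf x)-\mathbf{Wx}\rangle|\ge t\delta_s/2$.

Take two databases in $\mathcal X$ that differ only in choice $s$, and let $p,p'$ be their probabilities of missing $s$. Every output misses $s$ on at least one of them. Their output distributions are within a factor $e$ of each other. So $p\ge(1-p')/e$ and $p'\ge(1-p)/e$, which gives $p+p'\ge2/(1+e)>1/2$.

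On a uniformly random member of $\mathcal X$, each $s$ is therefore missed with probability at least $1/4$. By orthonormality, the expected error is at least $\frac14\sum_s(t\delta_s/2)^2$. ∎

The sum of $(t\delta_s/2)^2$ over the missed $s$ never exceeds $t^2D^2/4$. Hence it is at least $t^2D^2/32$ with probability at least $1/8$. So the lower bound survives, up to a constant, if the competitor may also discard an event of probability $(kn)^{-2}$.

### 5.2 A Differentially Private Subroutine

We first need noise that behaves like a Gaussian and gives pure privacy. As noted above, the construction follows [19].

**Lemma 5.3.** Let $e_1,\dots,e_m$ be unit vectors and let $\sigma^2=1+\ln m$. Let $\zeta=\sigma N+\sum_jZ_je_j$, where $N$ is a standard Gaussian vector, each $Z_j$ is standard Laplace with probability $1/m$ and zero otherwise, and all are independent. Then:

1. the log density of $\zeta$ is $8$-Lipschitz along each $e_j$;
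2. $\mathbb E\langle\zeta,y\rangle^2\le\sigma^2+2$ for every unit vector $y$;
3. $\mathbb E\max_{i\le m'}|\langle\zeta,y_i\rangle|\le\sigma\sqrt{2\ln(2m')}+1$ whenever all $\|y_i\|\le1$.

*Proof.* Let $\phi$ be the $N(0,\sigma^2)$ density, and let $\psi$ be its convolution with the standard Laplace density. Along $e_j$, the density of $\sigma N+Z_je_j$ is proportional to $f=(1-1/m)\phi+\psi/m$. We have $|\psi'|\le\psi$, and Jensen's inequality gives $\psi(z)\ge\frac12e^{-|z|-\sigma}$.

If $|z|\le8\sigma^2$, then $|\phi'(z)|\le8\phi(z)$. Otherwise
$$|\phi'(z)|\le\tfrac12|z|e^{-4|z|}\le\tfrac12e^{-|z|-16\sigma^2}\le\psi(z)/m .$$
In both cases $|f'|\le8f$. Adding the other independent terms preserves the Lipschitz bound, which proves part 1.

Part 2 follows from $\mathbb EZ_j=0$ and $\mathbb EZ_j^2=2/m$. Part 3 follows from the usual bound on Gaussian maxima and $\sum_j\mathbb E|Z_j|=1$. ∎

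The subroutine estimates a sum in which each term has its own range.

**Lemma 5.4.** Let $B_1,\dots,B_p$ be symmetric sets containing $0$, with at most $k^2$ vectors in their union. Let $K_g$ be the convex hull of $B_g$. Let $\mu_g\in(0,1]$, and let $J$ be an integer with $\sum_g\mu_g\le J\le p\le n$. Let $D$ be the greedy value. For every $\alpha>0$ there is a polynomial time algorithm that takes inputs $z_g\in\mu_gK_g$ and estimates $\sum_gz_g$, such that:

1. changing one $z_g$ by an element of $sK_g$ changes all probabilities by a factor of at most $e^{\alpha s}$;
2. the mean squared error is $O\big(L^2/\alpha^2+L^{5/2}/\alpha\big)\,D^2$.

*Proof.* We may assume $D>0$, since otherwise all inputs vanish. Let $h=\lfloor\log_2J\rfloor$. For $0\le c\le h$, put $\Delta_c=\delta_{2^c}$, and let $\Pi_c$ be the projection onto the orthogonal complement of $b_1,\dots,b_{2^c-1}$. Since the $\delta_s$ are nonincreasing,
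$$\sum_c2^c\Delta_c^2\le2D^2.\tag{2}$$

Give index $g$ the class $c(g)=\lfloor\log_2s\rfloor$ if $g=g_s$, and the class $h$ if it is never selected. The $\mu_g$ in class $c$ sum to at most $2^{c+1}$. If $c\le c(g)$, then $g$ is still available at step $2^c$. Therefore
$$\|\Pi_cb\|\le\Delta_c\qquad\text{for } b\in B_g,\ c\le c(g).\tag{3}$$
Since $\Pi_0$ is the identity, $\sum_gz_g=\sum_{c<h}X_c+\sum_{c\le h}Y_c$, where
$$X_c=(\Pi_c-\Pi_{c+1})\sum_{c(g)>c}z_g,\qquad Y_c=\Pi_c\sum_{c(g)=c}z_g .$$

*Noise.* Stack all the vectors $X_c/\Delta_c$ and $Y_c/\Delta_c$, reading $0/0$ as $0$. The result has the form $\sum_gA_{c(g)}z_g$ for linear maps $A_0,\dots,A_h$. By (3), $\|A_{c(g)}b\|\le\sqrt{h+1}$ for $b\in B_g$. Let $\zeta$ be the noise of Lemma 5.3 for the directions of the nonzero vectors $A_{c(g)}b$. There are at most $k^2(h+1)$ of them, so $\sigma^2=O(L)$.

Release the stacked vector plus $\kappa\zeta$, where $\kappa=8\sqrt{h+1}/\alpha$. A change in $sK_g$ is a sequence of shifts along the listed directions, of total length at most $s\sqrt{h+1}$. This proves part 1.

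*Estimating $X_c$.* Multiply its noisy block by $\Delta_c$ and apply the projection $\Pi_c-\Pi_{c+1}$. These projections have rank at most $2^c$ and mutually orthogonal ranges. By Lemma 5.3 and (2), the mean squared error of the sum of these estimates is at most
$$\kappa^2(\sigma^2+2)\sum_c2^c\Delta_c^2=O(L^2/\alpha^2)D^2.$$

*Estimating $Y_c$.* Multiplying its noisy block by $\Delta_c$ gives $Y_c+\xi_c$, where $\xi_c$ is $\kappa\Delta_c$ times a block of $\zeta$. Let $\hat Y_c$ be the nearest point of the polytope $\Pi_c\sum_{c(g)=c}\mu_gK_g$, found by convex quadratic programming. This polytope contains $Y_c$, so
$$\|\hat Y_c-Y_c\|^2\le\langle\xi_c,\hat Y_c-Y_c\rangle\le2^{c+2}\max_b|\langle\xi_c,\Pi_cb\rangle| ,$$
where $b$ ranges over the sets of class $c$. By (3) and Lemma 5.3, the expectation is $O(\kappa L)2^c\Delta_c^2$. By Cauchy–Schwarz and (2), the sum of these estimates has mean squared error $O((h+1)\kappa L)D^2=O(L^{5/2}/\alpha)D^2$. ∎

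### 5.3 The Mechanism

**Anchors.** For each record $v_i$, draw $a_i\in V$ independently with probability proportional to $e^{-\epsilon d(v_i,a_i)/4}$. This is the exponential mechanism [15], and it is $(\epsilon/2,G)$-Blowfish private. Let $\mathcal E$ be the event that $d(v_i,a_i)\le R$ for all $i$. Each normalizing constant is at least $1$, so $\mathcal E$ fails with probability at most $nke^{-3L}\le(kn)^{-2}$.

The clusters, groups, sets and functions defined next depend on the data only through the anchors.

**Clusters.** Call record $i$ *crowded* if at least $\tau$ records have anchors within $3R$ of $a_i$. Choose a maximal family of crowded records whose anchors are more than $6R$ apart, and call these anchors *centers*. Each record whose anchor is within $6R$ of a center joins the cluster of a nearest center. The remaining records are *loose*.

A cluster contains every record anchored within $3R$ of its center, so it has at least $\tau$ records. By maximality, a loose record is not crowded. On $\mathcal E$, a record that is not isolated is crowded. Hence on $\mathcal E$ every loose record is isolated.

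**Groups.** For each level $l\le\Lambda$, split every cluster into groups with sizes in $[t_l,2t_l)$. Each loose record forms a group of its own. Let $o_g$ be the center of the cluster containing group $g$, or the anchor of its loose record. Define
$$B_g=\{w_a-w_{a'}:\ a,a'\in\mathrm{Ball}(o_g,9R),\ d(a,a')\le r_l\},\qquad\mu_g=\frac{|g|}{2t_l}.$$
If the level has $p$ groups, put $J=\min\{p,\lfloor n/t_l\rfloor\}$. Then $\sum_g\mu_g=n/(2t_l)\le J$, so Lemma 5.4 applies. Let $D^{(l)}$ be the greedy value at level $l$.

**Splitting a record into scales.** Define the cutoff
$$\omega_i(v)=\min\{1,\max\{0,\,2-d(v,a_i)/R\}\}.$$
It is $(1/R)$-Lipschitz, equals $1$ within $R$ of $a_i$, and vanishes beyond $2R$. Put $M=6\epsilon R+1=O(L)$, and define
$$f_{i,*}(v)=\frac{\omega_i(v)}{M}\ \mathbb E_{a\sim\pi_0(v)}[w_a-w_{a_i}],$$
$$f_{i,l}(v)=\omega_i(v)\ \mathbb E_{a\sim\pi_{l+1}(v),\,a'\sim\pi_l(v)}[w_a-w_{a'}]\qquad(0\le l\le\Lambda),$$
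where $a$ and $a'$ are independent. These vectors telescope:
$$Mf_{i,*}(v)+\sum_{l=0}^\Lambda f_{i,l}(v)=\omega_i(v)(w_v-w_{a_i}).\tag{4}$$
The index $*$ uses the groups and sets of level $0$, and $t_*=1$.

> **Algorithm 1.**
> 1. Draw the anchors, and form the clusters and groups.
> 2. For each $l\in\{*,0,\dots,\Lambda-1\}$, run Lemma 5.4 with $\alpha=1/(73L)$ on the inputs $z_g=\frac1{2t_l}\sum_{i\in g}f_{i,l}(v_i)$. Let $\hat F_l$ be $2t_l$ times its output.
> 3. Return $\sum_iw_{a_i}+M\hat F_*+\sum_{l=0}^{\Lambda-1}\hat F_l$.

The next lemma shows that the inputs in step 2 are valid, and bounds their sensitivity.

**Lemma 5.5.** Fix the anchors and a record $i$. For each index $l$, including $*$, let $K_{i,l}$ be the convex hull of the set $B_g$ of the group containing $i$. Then $f_{i,l}(v)\in K_{i,l}$ for all $v$. Moreover, for all $u,v$ there are numbers $s_l\ge0$ with $f_{i,l}(u)-f_{i,l}(v)\in s_lK_{i,l}$ and
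$$s_*+\sum_{l=0}^{\Lambda-1}s_l/t_l\le73L\,\epsilon\,d(u,v).$$

*Proof.* If $\omega_i(v)>0$, all the points $a,a'$ in the definitions lie in $\mathrm{Ball}(a_i,3R)\subseteq\mathrm{Ball}(o_g,9R)$. At level $l$ they satisfy $d(a,a')\le r_l$, so $w_a-w_{a'}\in B_g$.

For the index $*$, cut a shortest path from $a_i$ to $a$ greedily into maximal segments of length at most $r_0=1/\epsilon$. This is possible because edges have length at most $1$. Any two consecutive segments have total length above $1/\epsilon$, so there are at most $M$ segments. Hence $(w_a-w_{a_i})/M\in K_{i,*}$.

Thus each $f_{i,l}(v)$ is a combination of fixed elements of $K_{i,l}$. Its coefficient vector is $\omega_i(v)\,\pi_{l+1}(v)\otimes\pi_l(v)$, or $\omega_i(v)\pi_0(v)$ for the index $*$. This proves the first claim. It also lets us take $s_l$ to be the $\ell_1$ distance between the coefficient vectors of $u$ and $v$. With $\eta_l=\|\pi_l(u)-\pi_l(v)\|_1$,
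$$s_*\le d(u,v)/R+\eta_0,\qquad s_l\le d(u,v)/R+\eta_l+\eta_{l+1}.$$
The sum in the statement is then at most $3d(u,v)/R+3\sum_{l\le\Lambda}\eta_l/t_l$. Now apply (1). ∎

### 5.4 Privacy and Error

*Proof of Theorem 5.1.* The distributions $\pi_l(v)$ can be computed exactly, since $U(v,\rho)$ takes at most $k$ values as $\rho$ varies. All other steps are polynomial as well.

*Privacy.* Fix the anchors and move one record from $u$ to $v$. In call $l$, a single input $z_g$ changes, by an element of $\frac{s_l}{2t_l}K_g$. By Lemmas 5.4 and 5.5, the total privacy loss in step 2 is at most $\frac\alpha2\cdot73L\epsilon\,d(u,v)=\epsilon\,d(u,v)/2$. This holds for all anchors, whether or not $\mathcal E$ occurs. Composing with step 1 gives $(\epsilon,G)$-Blowfish privacy.

*Error given the anchors.* Let $\Psi_a=\max_lt_lD^{(l)}$ and $F_l=\sum_if_{i,l}(v_i)$. By Lemma 5.4, each $\hat F_l$ estimates $F_l$ with root mean squared error $O(L^2)\Psi_a$.

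The algorithm omits $F_\Lambda$. If $\tau=n$, then $n<2t_\Lambda$. All vectors at level $\Lambda$ have norm at most $D^{(\Lambda)}$, so $\|F_\Lambda\|\le nD^{(\Lambda)}\le2\Psi_a$. If $\tau<n$, then $2t_\Lambda\ge\tau+1>1/(\epsilon\ell_{\min})$. In that case $r_\Lambda/2<\ell_{\min}$, so $\pi_\Lambda(v)$ is the point mass at $v$ and $F_\Lambda=0$.

By (4) and the triangle inequality, the root mean squared error given the anchors is at most
$$O(L^3)\Psi_a+\Big\|\sum_i(1-\omega_i(v_i))(w_{v_i}-w_{a_i})\Big\| .\tag{5}$$
The second term vanishes on $\mathcal E$.

*Part 1.* Take the level $l$ that attains $\Psi_a$. Its greedy vectors are $b_s=w_{u_s}-w_{u'_s}$, with $d(u_s,u'_s)\le1/(\epsilon t_l)$, and there are $J\le n/t_l$ of them. So Lemma 5.2 gives $\Psi_a^2\le16\,\mathrm{OPT}_G$ for all anchors.

The same lemma with $t=J=1$ gives $\|w_u-w_v\|^2\le16\,\mathrm{OPT}_G$ for every edge $uv$. Hence the square of the second term in (5) is at most $16(nk)^2\,\mathrm{OPT}_G$. It is nonzero with probability at most $(kn)^{-2}$, and part 1 follows.

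*Part 2.* Fix anchors for which $\mathcal E$ holds, and take the same level. For each selected group $g_s$ we reserve $t_l$ records of $\mathbf x^+$. If the group lies in a cluster, we reserve $t_l$ of its members. Otherwise it is one loose record, which is isolated, and we reserve $t_l\le\tau$ of its copies. The groups $g_s$ are distinct, so the reserved sets are disjoint.

Each record reserved for $g_s$ is within $7R$ of $o_{g_s}$, and hence within $16R$ of both $u_s$ and $u'_s$. Take any $n-t_lJ$ other records of $\mathbf x^+$ as the fixed records in Lemma 5.2. Then all the databases of that lemma lie in $\mathcal N(\mathbf x)$. So $\Psi_a^2\le16\,\mathrm{OPT}(\mathcal N(\mathbf x))$, and (5) gives part 2. ∎

*Proof of Theorem 4.1.* Both lower bounds follow from Lemma 5.2. For the first, apply it in $G$ to the greedy vectors of $\mathbf W_{r_l}$. For the second, apply it in the star policy with privacy parameter $1/t_l$, pairing each greedy column with $\bot$.

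For the first upper bound, run Algorithm 1 with every $B_g$ at level $l$ enlarged to all of $\mathbf W_{r_l}$. Lemma 5.5 and (5) still hold, and now $\Psi_a\le\Psi$. Each edge has $\|w_u-w_v\|\le\Psi$, so the second term of (5) contributes $O(\Psi^2)$ to the error, as before.

For the second upper bound, fix $l$ and put $t=t_l$. Divide the $n$ record positions into $J=\lfloor n/t\rfloor$ groups with sizes in $[t,2t)$. Let $z_g$ be $1/(2t)$ times the sum of the columns in group $g$. Apply Lemma 5.4 with all sets equal to $\mathbf W_{r_l}$ and with $\alpha=2$, and multiply the output by $2t$. The result is $(1/t)$-differentially private and has error $O(L^{5/2})\,t^2D_J(\mathbf W_{r_l})^2$. ∎

## 6 Conclusions

The optimal error of a linear workload under a policy graph is determined, up to logarithmic factors, by standard differential privacy at the hardest distance scale. One efficient mechanism attains this error and also adapts to the position of the data. For arbitrary tasks, we found the worst case privacy cost of a small transformed database up to a constant factor.

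We have not optimized the exponent $6$. Our bounds therefore do not settle the logarithmic factors for particular workloads such as histograms and range queries. We also do not know whether the copies of isolated records can be removed from the local benchmark.

## Appendix A: A Transformation with Constant Stretch

We prove part 1 of Theorem 4.3. Call $F:\mathbb Z^E\to[0,1]$ *smooth* if $F(y)\le e^{\epsilon\|y-y'\|_1}F(y')$ for all $y,y'$. We construct random unit flows $Y_v$ from $\bot$ to $v$ such that $\mathbb E\|Y_v\|_1=O(d(\bot,v))$ and
$$\mathbb EF(Y_u)\le e^{O(\lambda)}\,\mathbb EF(Y_v)\quad\text{for all adjacent }u,v\text{ and all smooth }F.\tag{6}$$
Then $T(\mathbf x)=\sum_iY_{v_i}$, with independent terms, is the required transformation. Indeed, the probability of any event under $\mathcal A\circ T$ is the expectation of a smooth function of one record's flow.

Put $r=\lceil\sqrt{(\ln k)/\epsilon}\,\rceil$ if $\epsilon\ln k\ge1$, and $r=\lfloor1/\epsilon\rfloor$ otherwise. In both cases
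$$(\ln k)/r\le2\lambda,\qquad e^{\epsilon r}\le k^2.\tag{7}$$
Let $p(a,b)$ be the unit flow along a fixed shortest path from $a$ to $b$. We first handle distances up to $r$.

**Lemma A.1.** For $d(a,v)\le r$ there are random unit flows $Q(a,v)$ from $a$ to $v$ with $\|Q(a,v)\|_1\le9d(a,v)$, such that $\mathbb EF(Q(a,u))\le e^{O(\lambda)}\mathbb EF(Q(a,v))$ for all adjacent $u,v\in\mathrm{Ball}(a,r)$ and all smooth $F$.

*Proof.* If $\epsilon\ln k\ge1$, take $Q=p$. The two flows differ by at most $2r$, and $\epsilon r\le2\lambda$.

Otherwise $\epsilon r\le1$. Put $c_0=v$. For $l\ge1$, draw $\rho_l$ uniformly from $[2^{l-1},2^l]$. Set $c_l=a$ if $\rho_l\ge d(a,v)$, and otherwise draw $c_l$ from $U(v,\rho_l)$. Let $Q(a,v)=\sum_{l\ge0}p(c_{l+1},c_l)$.

Always $d(v,c_l)\le2^l$. The sum of $2^l$ over the levels with $\rho_l<d(a,v)$ is at most $4d(a,v)$. The triangle inequality through $v$ then gives $\|Q(a,v)\|_1\le9d(a,v)$.

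Couple the points $c_l$ of $v$ and $c'_l$ of $u$ by using the same $\rho_l$ and an optimal coupling of the uniform distributions. The radii between $d(a,u)$ and $d(a,v)$ have measure at most $1$, so Lemma 4.4 gives
$$\sum_{l\ge1}2^{l-1}\Pr[c_l\ne c'_l]\le2+2\ln k.$$
A disagreement at level $l\ge0$ affects paths of total length $O(2^l)$. Hence $\mathbb E\|Q(a,u)-Q(a,v)\|_1=O(\ln k)$.

Both flows have norm at most $9/\epsilon$, so $F$ lies between $e^{-9}F(0)$ and $e^9F(0)$ on them. Using $F(y)-F(y')\le\epsilon\|y-y'\|_1F(y)$, we get
$$\mathbb EF(Q(a,u))-\mathbb EF(Q(a,v))\le O(\epsilon\ln k)F(0)\le O(\lambda)\,\mathbb EF(Q(a,v)).\qquad∎$$

If $r\ge k$, take $Y_v=Q(\bot,v)$ and we are done. Assume from now on that $r<k$, so that $1/k\le2\lambda$ by (7).

**Construction.** A *chain* is a sequence $\bot=a_0,a_1,\dots,a_m$, with $m\ge0$ and $d(a_{j-1},a_j)\le r$ for all $j$. It *serves* $v$ if $d(a_m,v)\le r$. Its weight for $v$ is then
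$$k^{-23m-62\,d(a_m,v)/r}.$$
The chains with $m$ steps have total weight at most $k^{-22m}$. Draw a chain serving $v$ with probability proportional to its weight, and put
$$Y_v=\sum_{j=1}^mp(a_{j-1},a_j)+Q(a_m,v).$$

**Privacy.** Let $S_v(F)$ be the sum, over chains serving $v$, of the weight times the conditional expectation of $F(Y_v)$. Then $\mathbb EF(Y_v)=S_v(F)/S_v(1)$. Let $u,v$ be adjacent. We bound the terms of $S_u(F)$ in two cases.

If the chain also serves $v$, Lemma A.1 shows that its term is at most $k^{62/r}e^{O(\lambda)}$ times its term in $S_v(F)$.

Otherwise $d(a_m,u)=r$. Append $a_{m+1}=u$. This maps such chains injectively to chains serving $v$. The old weight is $k^{-39+62/r}$ times the new one. The two flows differ by at most $9r+r+9\le19r$, so by (7) the values of $F$ differ by a factor of at most $k^{38}$.

Together,
$$S_u(F)\le k^{62/r}\big(e^{O(\lambda)}+1/k\big)S_v(F)\le e^{O(\lambda)}S_v(F).$$
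Applying this also to $F=1$, with $u$ and $v$ exchanged, proves (6).

We next replace $Y_\bot$ by $0$. For $v=\bot$, the chain with $m=0$ has weight $1$ and flow $0$. A chain with $m\ge1$ has flow of norm at most $10rm$, on which $F\le k^{20m}F(0)$. So $F(0)\le S_\bot(F)\le(1+1/k)F(0)$ for all smooth $F$. The replacement therefore changes $\mathbb EF(Y_\bot)$ by a factor of at most $1+1/k$, and (6) still holds.

**Stretch.** Let $\ell=d(\bot,v)\ge1$. We have $\mathbb E\|Y_v\|_1\le9\ell+10r\,\mathbb Em$.

If $\ell\le r/62$, the chain with $m=0$ has weight at least $1/k$. Then $\mathbb Em\le k\sum_mmk^{-22m}\le1/r$.

Otherwise, some chain ends at $v$ after $m_0=\lceil\ell/r\rceil$ steps and has weight $k^{-23m_0}$. Each value $m\ge2m_0$ then has probability at most $k^{23m_0-22m}\le2^{-m}$. So $\mathbb Em\le2m_0+2=O(\ell/r)$.

In both cases $\mathbb E\|Y_v\|_1=O(\ell)$. ∎

## Appendix B: The Lower Bound for Transformations

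We prove part 2 of Theorem 4.3, already for $n=1$. We build a graph in which almost every neighbor of a vertex $v$ lies farther than $v$ from any given point that is not too distant. A small flow to $v$ then reveals on which side of a typical edge it ends.

Put $\beta=\gamma/4$ and $b=\lceil3/\beta\rceil$. With $C_\gamma$ a sufficiently large constant, define
$$\ln\Delta=\max\{C_\gamma,\sqrt{\epsilon\ln k}\},\qquad N=\lfloor k/\ln^2k\rfloor,$$
$$h=\lfloor(1-\beta)\log_\Delta N\rfloor-1,\qquad r=\lfloor\beta h\rfloor .$$
Uniformly in $\epsilon\le1$, we have $\Delta=k^{o(1)}$, and $h$ and $r$ are both $\Theta_\gamma(\ln k/\ln\Delta)$.

**Lemma B.1.** For large $k$ there is a nonempty graph $H$ on at most $N$ vertices, with minimum degree at least $\Delta/4$, that has the following property. If $d_H(v,w)\le h$, then fewer than $b$ neighbors $u$ of $v$ satisfy $d_H(u,w)\le d_H(v,w)$.

*Proof.* Suppose the property fails in some graph. Take the paths from $w$ to $b$ such neighbors in a breadth first search tree. These paths avoid $v$. So the graph contains an *obstacle*: a tree formed by $b$ paths of length at most $h$ from a common root, together with an outside vertex joined to their $b$ distinct ends.

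Adding the paths one at a time shows that obstacles have at most $((bh+1)(h+1))^b=N^{o(1)}$ shapes. Consider a random graph on $N$ vertices with edge probability $\Delta/N$. A shape whose tree has $j\le bh+1$ vertices has expected count at most
$$N^{j+1}(\Delta/N)^{j-1+b}\le N^{2-b}\Delta^{b(h+1)}\le N^{2-\beta b}\le1/N .$$
So with high probability the random graph has no obstacle and at least $N\Delta/4$ edges. Repeatedly deleting vertices of degree below $\Delta/4$ leaves a nonempty subgraph $H$, which has no obstacle either. ∎

Form $G$ by joining each vertex of $H$ to a new vertex $\bot$ by its own path of length $h+1$. Then $G$ has at most $N(h+1)+1\le k$ vertices.

Suppose $v\in H$ and $d(v,z)\le h$. Then $z$ lies $j\ge0$ steps along the path of a unique $w\in H$, and $d(v,z)=d_H(v,w)+j$. The same formula holds for any $u\in H$ with $d(u,z)\le h$. By Lemma B.1,
$$\text{fewer than }b\text{ neighbors }u\text{ of }v\text{ in }H\text{ have }d(u,z)\le d(v,z).\tag{8}$$

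**A test statistic.** For a flow $y$, let $m_z=\sum_{e\ni z}|y_e|$ be its mass at vertex $z$. Put $\Gamma=\Delta^{1-\beta}$ and $\mu(j)=\Gamma^{-\max(0,j-r)}$. For an edge $uv$ of $H$, define
$$A_{vu}(y)=\sum_{z:\,d(v,z)<d(u,z)}m_z\,\mu(d(v,z)),\qquad\varphi_{vu}=\frac{A_{vu}-A_{uv}}{\max\{r/2,\ A_{vu}+A_{uv}\}} .$$
Then $\varphi_{vu}=-\varphi_{uv}\in[-1,1]$. The numerator and the denominator are both $2$-Lipschitz in $y$ for the $\ell_1$ norm. So $\varphi_{vu}$ is $(8/r)$-Lipschitz.

**The statistic finds the endpoint.** Let $T$ have stretch at most $k^{1-\gamma}$. Fix $v\in H$, let $y=T(v)$, and let $u$ be an independent uniform neighbor of $v$ in $H$. Put
$$S=\sum_{z:\,d(v,z)\le h}m_z\,\mu(d(v,z)),\qquad X=\sum_{z:\,d(u,z)\le d(v,z)}m_z\,\mu(d(v,z)).$$
One unit of flow enters $\mathrm{Ball}(v,j)$ for each $j\le r$. So each of the corresponding spheres has mass at least $1$, and $S\ge r$. Apply (8) to the vertices within distance $h$ of $v$, and the bound $\mu\le\Gamma^{r-h-1}$ to the others. This gives
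$$\mathbb E[\Gamma X/S]\le4b\,\Gamma/\Delta+2\,\Gamma^{r-h}\,\mathbb E\|y\|_1 .$$
Here $\mathbb E\|y\|_1\le k^{1-4\beta}(h+1)$, and $\Gamma^{h-r}\ge\Delta^{(1-\beta)^2h}\ge k^{1-3\beta-o(1)}$. So for large $k$ the right side is at most $5b\Delta^{-\beta}$.

We always have $A_{vu}\ge S-X$ and $A_{uv}\le\Gamma X$. If $\Gamma X\le S/4$, then $A_{vu}\ge3S/4$ and $A_{uv}\le S/4$, so $\varphi_{vu}(y)\ge1/2$. By Markov's inequality, this fails with probability at most $20b\Delta^{-\beta}$.

Now average over a uniformly random ordered edge of $H$. There is an edge $uv$ for which each of the events
$$\varphi_{vu}(T(v))\ge\tfrac12,\qquad\varphi_{vu}(T(u))\le-\tfrac12$$
fails with probability at most $p=40b\Delta^{-\beta}$. We choose $C_\gamma$ so large that $p\le\min\{1/6,\Delta^{-\beta/2}\}$.

**A differentially private test.** Put $\theta=\epsilon r/16$. Let $\mathcal A(y)$ output $v$ with probability $1/(1+e^{-2\theta\varphi_{vu}(y)})$, and $u$ otherwise. The logarithms of both output probabilities are $2\theta$-Lipschitz in $\varphi_{vu}$. Hence $\mathcal A$ is $\epsilon$-differentially private.

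On each of the inputs $u$ and $v$, $\mathcal A\circ T$ names the wrong vertex with probability at most
$$e_0=(1-p)\,\frac{1-\tanh(\theta/2)}2+p\,\frac{1+\tanh\theta}2 .$$
Since $\tanh\theta\le2\tanh(\theta/2)$, we have $1-2e_0\ge(1-3p)\tanh(\theta/2)\ge\frac12\tanh(\theta/2)$. Also $e_0\le e^{-\theta}+p$. The loss of $T$ is therefore at least
$$\ln\frac{1-e_0}{e_0}\ \ge\ \max\Big\{\tanh\frac\theta2,\ \min\{\theta,\ln(1/p)\}-\ln4\Big\}\ =\ \Omega\big(\min\{\theta,\ln(1/p)\}\big).$$
Finally, $\theta=\Omega_\gamma(\epsilon\ln k/\ln\Delta)=\Omega_\gamma(\lambda)$, and $\ln(1/p)\ge\frac\beta2\ln\Delta\ge\frac\beta2\lambda$. ∎
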